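\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\grow}{grow}

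\title{Recovery and denoising at the oracle rate\\ for block sampling in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements often come in blocks, such as a line of Fourier coefficients or a
tomographic view. When the support of the signal is known, the number of random
blocks that least squares needs is governed by the local coherence of that
support. We prove that the same number, up to logarithmic factors, suffices when
the support is unknown. This holds for every isotropic distribution of blocks,
every support and every sign pattern. The decoder solves polynomially many convex
programs, and its error is at most a constant times the $\ell_2$ model mismatch
plus a noise term that vanishes as the number of measurements grows. In particular,
the number of subspaces drops out of the sample complexity of optimized sampling
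for every structured sparsity prior. We show that neither weighted $\ell_1$
minimization nor the restricted isometry property can give this result. As an
application, we prove that the minimax $L^2$ error for recovering piecewise
Lipschitz images with curved edges from $m$ tomographic views is $1/m$, up to
logarithmic factors.
\end{abstract}

\section{Introduction}
In compressed sensing, a signal $x_0\in\R^n$ that lies near a prior set $\cQ$ is
to be estimated from a small number of noisy linear measurements
\[
b=Ax_0+\eta .
\]
We study structured sparsity priors, for which $\cQ$ consists of the vectors
supported on some member of a family $\cS$ of subsets of $[n]$. An oracle that is
told the support only has to solve a least-squares problem. Our question is how
many more measurements are needed without the oracle, and how much accuracy is
lost. For Gaussian and Fourier matrices and plain sparsity, the cost is known to
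be logarithmic~\cite{CP}. We show that it is polylogarithmic for every isotropic
sampling scheme and every family $\cS$.

\subsection*{Structured acquisition and block sampling}
Many devices cannot take measurements one at a time. An MRI scanner reads a whole
line of frequencies, often through several coils, and a tomograph records a whole
projection at each angle. This is modeled by drawing independent \emph{blocks} of
rows~\cite{BBW16,BBW19,CA}, and the cost of an experiment is the number $m$ of
blocks. A block may contain many rows, so one hopes to take $m$ far below the
sparsity of the signal. The difficulty is that the rows inside a block have no
independence.

\subsection*{Optimized sampling and the oracle}
Optimized sampling schemes favor the measurements that are most aligned with the
prior~\cite{PVW,KW}. Our starting point is the work of Plan, Scott, Sheng and
Yilmaz~\cite{PSSY} on single rows of a unitary matrix. Suppose that $\cQ-\cQ$ lies
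in a union of $M$ subspaces of dimension $\ell$, and let $\alpha$ be the vector of
local coherences of the rows with this union. They prove recovery from
\begin{equation}\label{eq:pssy}
m\gtrsim\|\alpha\|_2^2\,\bigl(\log\ell+\log M+\log(1/\delta)\bigr)
\end{equation}
optimized measurements. Without the term $\log M$, this is the standard bound for
least squares on one known subspace~\cite{CDL}. The term $\log M$ is thus the
price that \eqref{eq:pssy} pays for not knowing the subspace. For sparse vectors it
is of order $\ell\log(n/\ell)$, which makes the bound quadratic in the sparsity.

Adcock, Boyer and Brugiapaglia~\cite{ABB} proposed the least-squares oracle as
the benchmark for block sampling. They matched its sample complexity, up to
logarithms, for signals with independent random signs, under a further condition
on the columns outside the support. We remove both assumptions. This requires a
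new decoder, because the statement is false for $\ell_1$ minimization.

\subsection*{Model mismatch and denoising}
The oracle is also a benchmark for accuracy. Its error is controlled by the
$\ell_2$ norm of the part of $x_0$ outside the support, and it averages out
stochastic noise. The second property is the denoising effect established
in~\cite{PSSY,PSY}. The guarantees in~\cite{ABB} involve the $\ell_1$ norm of the
tail and amplify the noise by the square root of the sparsity. Our decoder has
both properties of the oracle.

\medskip
\noindent\textbf{Contributions}
\begin{itemize}[leftmargin=.4in]
\item Theorem~\ref{thm:main} shows that
$\|\alpha\|_2^2\log(2\ell)\log(2n/\delta)$ optimized blocks suffice for recovery
and denoising in polynomial time, for any family of supports.
\item More generally, Theorem~\ref{thm:general} is an oracle inequality for any
isotropic distribution of blocks. By Corollary~\ref{cor:oracle}, if $m_0$ blocks
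make least squares on a support well conditioned, then
$O(m_0\log(2\ell)\log(2n/\delta))$ blocks suffice without knowledge of that support.
\item In tomography, the number of views is governed by how many active wavelets a
single line can meet (Corollary~\ref{cor:ct}). The condition in~\cite{AFST} counts
all active wavelets. Theorem~\ref{thm:cartoon} deduces the minimax rate for images
with curved edges, up to logarithms.
\item At our sample size, weighted $\ell_1$ minimization can fail for every choice
of weights, and the measurement matrix need not be injective on the prior
(Section~\ref{sec:obstructions}).
\end{itemize}

\noindent\textbf{Notation}

\noindent
The field $\K$ is $\R$ or $\C$, and signals are real. We regard $\C^d$ as a real
Hilbert space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.
Adjoints $B^*$ and operator norms $\|B\|$ refer to this real structure, and
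$\|B\|_F^2=\sum_i\|Be_i\|_2^2$. For $S\subseteq[n]$, we write $\one_S$ for its
indicator vector, $P_S=\Diag(\one_S)$, $x_S=P_Sx$, and $\R^S$ for the range of
$P_S$. The entrywise product is $w\odot v$, and $t_+=\max(t,0)$. Medians of vectors
are taken entrywise. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant
$C$. In a hypothesis, $m\gtrsim a$ means $m\ge Ca$ for a sufficiently large $C$.

\section{Main result}\label{sec:main}
Let $F\in\K^{n\times n}$ be a unitary matrix whose rows are partitioned into blocks
$F_1,\dots,F_N$ of arbitrary sizes. A sparsifying orthonormal basis may be absorbed
into $F$.

\begin{definition}[Local coherence of a block]
The \emph{local coherences} of the blocks with respect to a cone
$\cQ\subseteq\R^n$ are
\[
\alpha_j:=\sup\{\|F_jx\|_2: x\in\cQ,\ \|x\|_2\le1\},\qquad j\in[N].
\]
\end{definition}

When $N=n$, the acquisition model below is that of~\cite{PSSY}.

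\begin{setup}\label{setup}\leavevmode

\textbf{Prior and true signal.} Let $\ell\in[n]$, and let $\cS$ be any nonempty
family of nonempty subsets of $[n]$ of size at most $\ell$. Put
$\cQ=\bigcup_{S\in\cS}\R^S$, with local coherences $\alpha$. The signal
$x_0\in\R^n$ is fixed and arbitrary, and $x^\perp$ is its difference from a nearest
point of $\cQ$.

\textbf{Measurement acquisition.} Draw $j_1,\dots,j_m$ independently from a
probability vector $p$ on $[N]$ with positive entries, and observe
\[
b_s=\sqrt{\frac Nm}\,F_{j_s}x_0+\frac{\sigma}{\sqrt m}\,g_s,\qquad s\in[m].
\]
Given the indices, the entries of the vectors $g_s$ (their real and imaginary
parts, if $\K=\C$) are independent standard Gaussians.

\textbf{Signal reconstruction.} The estimate $\hat x$ is the output of the decoder
in Definition~\ref{def:decoder}, as specialized in Section~\ref{sec:vds}. It solves
$O(\ell\log(2\ell))$ semidefinite programs of polynomial size, each up to an
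additive error $\varepsilon\ge0$, and $O(\ell\log(2n/\delta))$ least-squares
problems. Besides the data, it uses $F,p,\sigma,\ell$ and a confidence parameter
$\delta\in(0,1)$. It does not use $\cS$.
\end{setup}

\begin{definition}[Mixed optimized sampling vector]
We define $p^\circ$ by
\[
p^\circ_j=\frac12\left(\frac{\alpha_j^2}{\|\alpha\|_2^2}+\frac1N\right).
\]
\end{definition}

The first term is the optimized vector of~\cite{PSSY}. Mixing in the uniform
distribution is a standard precaution in importance sampling~\cite{Hes}.

\begin{theorem}[Optimized block sampling at the oracle rate]\label{thm:main}
Under Setup~\ref{setup} with $p=p^\circ$, suppose that
\[
m\gtrsim\|\alpha\|_2^2\,\log(2\ell)\,\log(2n/\delta).
\]
Then, with probability at least $1-\delta$,
\[
\|\hat x-x_0\|_2\lesssim
\sigma\sqrt{\frac{\ell\log(2n/\delta)}{m}}+\|x^\perp\|_2+\sqrt\varepsilon .
\]
\end{theorem}

The theorem follows from Theorem~\ref{thm:general}; the deduction is in
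Section~\ref{sec:vds}. If $x_0\in\cQ$ and $\sigma=\varepsilon=0$, recovery is
exact, whatever the dynamic range of $x_0$.

\begin{remark}
At constant confidence, the noise term in~\cite{PSSY} is
$\sigma\|\alpha\|_2(\sqrt\ell+\sqrt{\log M})/\sqrt m$. Ours depends on neither
$\alpha$ nor $M$. For real blocks of equal size and $\ell$-sparse signals with
$\ell\le n^{0.9}$, it matches the lower bound of Cand\`es and Davenport~\cite{CD}
for matrices of the same Frobenius norm.
\end{remark}

\begin{remark}
The bound \eqref{eq:pssy} is uniform over signals and allows arbitrary subspaces.
Theorem~\ref{thm:main} concerns a fixed signal and coordinate subspaces.
Proposition~\ref{prop:norip} shows that the first restriction is unavoidable for
isotropic blocks. For the second, take single rows of $F=I$, and let $\cQ$ be the
union of the lines through $\{\pm1\}^n$. Then $\|\alpha\|_2=1$, yet no unobserved
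entry can be predicted.
\end{remark}

\section{Recovery and denoising from isotropic blocks}\label{sec:general}
Our argument uses only second moments, so we work in the following model.

\begin{definition}[Isotropic block model]\label{def:model}
Let $B$ be a random linear map from $\R^n$ to a real Hilbert space, and let $\xi$
be a random vector in that space, with
\[
\E B^*B=I,\qquad \E B^*\xi=0,\qquad \E(B^*\xi)_i^2\le\sigma_i^2\quad(i\in[n]).
\]
A \emph{sample} is the pair $(B,y)$ with $y=Bx_0+\xi$. We observe $m$ independent
samples, and we write $\sigma_S^2=\sum_{i\in S}\sigma_i^2$.
\end{definition}

The conditioning of least squares on $S$ is controlled by $\|BP_S\|^2$. The
observation behind our decoder is that this quantity is the value at $\one_S$ of a
convex function. Therefore all supports of small coherence lie in one convex set,
over which we can optimize.

\begin{definition}[Fractional supports]\label{def:frac}
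For $w\in[0,1]^n$, let
\[
\lambda_B(w):=\|B\Diag(w)B^*\|=\sup_{\|v\|_2\le1}\sum_iw_i(B^*v)_i^2 .
\]
For $\Lambda\ge1$, define the compact convex set
\[
\cW_\Lambda:=\bigl\{w\in[0,1]^n:\ \E\,(\lambda_B(w)-\Lambda)_+\le2^{-14}\bigr\}.
\]
The \emph{coherence} $\Lambda(S)$ of a set $S$ is the least $\Lambda\ge1$ with
$\one_S\in\cW_\Lambda$.
\end{definition}

Note that $\lambda_B(\one_S)=\|BP_S\|^2$. For nonempty $S$, the coherence is at most
the essential supremum of this quantity.

\begin{definition}[Fractional thresholding decoder]\label{def:decoder}
The inputs are the samples, the numbers $\ell\in[n]$, $\delta\in(0,1)$ and
$\sigma_i$, and a nonempty compact convex set $\cW\subseteq[0,1]^n$. Let $K$ be the
least odd integer with $K\ge8\log(26n^3/\delta)$, and let
\[
R=\lceil\log_2(240\ell^2)\rceil,\qquad k=\lfloor m/(5KR)\rfloor .
\]
Form disjoint \emph{batches} $0,1,\dots,R+1$ of samples. Batch $t$ consists of $K$
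\emph{groups} of $k_t$ samples, where
\[
k_0=k_{R+1}=kR,\qquad k_t=k\lceil R/(R+1-t)^2\rceil\quad(t\in[R]).
\]
This uses at most $5KkR\le m$ samples. Define three operations.
\begin{enumerate}[leftmargin=.4in]
\item \emph{Refit.} For $T\subseteq[n]$, compute in each group of batch $0$ the
minimizer of $\sum\|y-Bx\|_2^2$ over $x\in\R^T$ of least norm. Let $L(T)$ be the
median of these $K$ vectors.
\item \emph{Step.} For $z\in\R^n$ and $t\in[R+1]$, let $u$ be the median over the
groups of batch $t$ of $z+k_t^{-1}\sum B^*(y-Bz)$. Put
$v_i=\sgn(u_i)(|u_i|-\tau_i)_+$, where $\tau_i=\sigma_i\sqrt{8/k_t}$. Using a fixed
measurable rule that depends only on $v$, find $w\in\cW$ with
\begin{equation}\label{eq:program}
\sum_iw_iv_i^2\ \ge\ \max_{w'\in\cW}\sum_iw'_iv_i^2-\varepsilon .
\end{equation}
Set $\Phi_t(z)=w\odot v$.
\item \emph{Growth.} Given $T$ and $z$, let $a_1\ge\dots\ge a_{\ell+1}$ be the
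largest values of $|z_i|$ for $i\notin T$, padded with zeros if necessary. Let $j$
be the first index in $[\ell]$ that maximizes $a_j-a_{j+1}$. Set
$\grow(T,z)=T\cup\{i:|z_i|>a_{j+1}\}$.
\end{enumerate}
Let $\Psi=\Phi_R\circ\dots\circ\Phi_1$ and $T_0=\emptyset$. For $s=0,\dots,\ell$,
compute
\[
z^{(s)}=\Psi(L(T_s)),\qquad T_{s+1}=\grow(T_s,z^{(s)}).
\]
The output $\hat x$ is a candidate $z^{(s)}$ that minimizes
$\|\Phi_{R+1}(z^{(s)})-z^{(s)}\|_2$.
\end{definition}

Each step halves the error until it reaches the oracle level. The refit and growth
operations allow the same batches to be reused, which keeps the dynamic range of
$x_0$ out of the sample complexity.

\begin{theorem}[Signal recovery]\label{thm:general}
In the isotropic block model, let $\Lambda\ge1$ and $\cW\subseteq\cW_\Lambda$.
Suppose that $k\ge2^{10}\Lambda$, which holds when
\[
m\gtrsim\Lambda\log(2\ell)\log(2n/\delta).
\]
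Then for each $x_0\in\R^n$, with probability at least $1-\delta$,
\[
\|\hat x-x_0\|_2\lesssim
\min_{\substack{|S|\le\ell\\ \one_S\in\cW}}
\left\{\|(x_0)_{S^c}\|_2+\sigma_S\sqrt{\frac{\log(2n/\delta)}{m}}\right\}
+\sqrt\varepsilon .
\]
\end{theorem}

We defer the proof to Section~\ref{sec:proofs}. The \emph{default} choice is
$\cW=\cW_\Lambda$ with $\Lambda=2^{-10}k$. With it, the decoder competes with every
support of size at most $\ell$ whose coherence the budget allows. A smaller set
$\cW$ is useful when it has a simpler description.

\subsection{Variable density and optimized sampling}\label{sec:vds}
In Setup~\ref{setup}, put $B=F_{j_s}/\sqrt{p_{j_s}}$ and
$y=\sqrt{m/(Np_{j_s})}\,b_s$, so that $\xi=\sigma g_s/\sqrt{Np_{j_s}}$. Since
$\sum_j\|F_jx\|_2^2=\|x\|_2^2$, this is an isotropic block model. Given $j_s=j$, the
variable $(B^*\xi)_i$ is centered with variance $\sigma^2\|F_je_i\|_2^2/(Np_j^2)$.
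Hence, for any $p$, Theorem~\ref{thm:general} applies with
\begin{equation}\label{eq:vds}
\begin{gathered}
\sigma_S^2=\frac{\sigma^2}{N}\sum_{j=1}^N\frac{\|F_jP_S\|_F^2}{p_j},\\
\cW_\Lambda=\Bigl\{w\in[0,1]^n:
\sum_{j=1}^N\bigl(\|F_j\Diag(w)F_j^*\|-\Lambda p_j\bigr)_+\le2^{-14}\Bigr\}.
\end{gathered}
\end{equation}
We use the default $\cW$. Then \eqref{eq:program} is a semidefinite program, and it
is a linear program for single real rows. Since $\E\lambda_B(w)\le\sum_iw_i$, the
feasible set contains the cube $[0,2^{-14}/n]^n$. The ellipsoid method therefore
solves it in time polynomial in the input size and $\log(1/\varepsilon)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A unit vector $x\in\cQ$ gives $\|\alpha\|_2^2\ge\sum_j\|F_jx\|_2^2=1$. The
hypothesis on $m$ thus ensures that $\Lambda:=2^{-10}k\ge2\|\alpha\|_2^2$. For
$S\in\cS$ we have $\|F_jP_S\|^2\le\alpha_j^2\le\Lambda p_j^\circ$, so
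$\one_S\in\cW_\Lambda$. As $p_j^\circ\ge1/(2N)$, equation \eqref{eq:vds} gives
$\sigma_S^2\le2\sigma^2\ell$. Apply Theorem~\ref{thm:general}, and choose $S\in\cS$
with $\|(x_0)_{S^c}\|_2=\|x^\perp\|_2$.
\end{proof}

The unmixed vector $p_j=\alpha_j^2/\|\alpha\|_2^2$ has the same sample complexity
when its entries are positive. For single rows, $\|F_jP_S\|_F^2\le2\alpha_j^2$, so
its noise term is $\sigma\|\alpha\|_2\sqrt{\log(2n/\delta)/m}$.

\subsection{Comparison with the oracle}
The coherence $\Lambda(S)$ is also a lower bound on what the oracle needs for good
conditioning. This lets us state the result without any coherence parameter. For
nonempty $S$, let $m_{\mathrm{or}}(S)$ be the least $m$ for which the Gram matrix
$G=m^{-1}\sum_{s\le m}P_SB_s^*B_sP_S$ satisfies $\E\|G-P_S\|\le2^{-15}$.

\begin{corollary}[The price of an unknown support]\label{cor:oracle}
In any isotropic block model, $\Lambda(S)\le2m_{\mathrm{or}}(S)$. Consequently, if
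$m\gtrsim m_0\log(2\ell)\log(2n/\delta)$, the default decoder satisfies the bound of
Theorem~\ref{thm:general} with the minimum taken over all $S$ such that
$|S|\le\ell$ and $m_{\mathrm{or}}(S)\le m_0$.
\end{corollary}

\begin{proof}
Let $m'=m_{\mathrm{or}}(S)$, $X_s=\|B_sP_S\|^2/m'$ and $X=\max_{s\le m'}X_s$. Since
$X\le\|G\|$, we have $\E(X-1)_+\le2^{-15}$, and in particular $\Prob(X\le2)\ge1/2$.
Moreover
\[
(X-2)_+\ge\sum_{s}(X_s-2)_+\,\one\{X_{s'}\le2\text{ for all }s'\ne s\},
\]
because at most one term is nonzero. Taking expectations and using independence
gives $2^{-15}\ge\frac12\,\E(\|BP_S\|^2-2m')_+$.
\end{proof}

Some logarithmic loss is necessary. For uniformly sampled rows of a Hadamard
matrix, every singleton has $m_{\mathrm{or}}=1$. But $m$ given rows produce at most
$2^m$ different data vectors from the signals $e_1,\dots,e_n$, so $m$ must be at
least of order $\log n$.

\subsection{Application to sparse-view tomography}
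For $f\in L^2(\R^2)$ supported in the closed unit disc $\mathbb D$, the
\emph{view} at angle $\theta$ is the function $\cR_\theta f$ whose value at $s$ is
the integral of $f$ over the line $x_1\cos\theta+x_2\sin\theta=s$. We observe $m$
noiseless views.

Fix an orthonormal basis $(\psi_i)$ of $L^2(\R^2)$ made of compactly supported
$C^1$ tensor product wavelets~\cite{Dau}, with the scaling functions counted at
level $0$. A function $\psi_i$ of level $j$ is supported in a square $Q_i$ with side
of order $2^{-j}$. Let $\psi_1,\dots,\psi_n$ be those of level at most $J$ whose
squares meet $\mathbb D$, and let $f_S=\sum_{i\in S}\langle f,\psi_i\rangle\psi_i$.
For $w\in[0,1]^n$, define the \emph{line count}
\[
\kappa(w):=\sum_{j=0}^J\kappa_j(w),\qquad
\kappa_j(w):=\max_{\text{lines }\mathcal L}\
\sum_{\substack{i\text{ of level }j\\ Q_i\cap\mathcal L\neq\emptyset}}w_i .
\]
Constants in this application may depend on the wavelet, and we take
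$\varepsilon=0$.

\begin{corollary}[Number of views]\label{cor:ct}
Let $\kappa_*\ge1$, and take $m\gtrsim\kappa_*\log(2n)\log(2n/\delta)$ independent
uniform angles in $[0,\pi)$. There is a decoder, which solves polynomially many
linear programs and least-squares problems of polynomial size, such that for each
$f$, with probability at least $1-\delta$,
\[
\|\hat f-f\|_{L^2}\lesssim\min_{\kappa(\one_S)\le\kappa_*}\|f-f_S\|_{L^2}.
\]
\end{corollary}

Always $\kappa(\one_S)\le|S|$, and the gap is large for curved edges. About $2^j$
wavelets of level $j$ meet such an edge, but a line meets only $O(2^{j/2})$ of them.
To state the consequence, fix $c_0>0$. Call $f$ a \emph{cartoon} if
$f=f_0+f_1\one_\Omega$, where $f_0,f_1$ are $1$-Lipschitz functions on $\R^2$ that
vanish outside $\mathbb D$, and $\Omega\subseteq\mathbb D$ is a convex body whose
boundary is $C^2$ with curvature at least $c_0$.

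\begin{theorem}[Minimax rate for cartoons]\label{thm:cartoon}
There are constants $c,C>0$, depending only on $c_0$ and the wavelet, such that the
following hold for $m\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=.4in]
\item From $m$ independent uniform angles, the decoder of Corollary~\ref{cor:ct}
recovers each cartoon with $\|\hat f-f\|_{L^2}\le C(\log m)^2/m$, with probability
at least $1-1/m$.
\item For every joint distribution of $m$ angles and every decoder, there is a
cartoon with $f_1=0$ for which $\|\hat f-f\|_{L^2}\ge c/m$ with probability at
least $1/2$.
\end{enumerate}
\end{theorem}

An unknown curved edge therefore costs only logarithmic factors. Both results are
proved in Appendix~\ref{app:ct}.

\section{Two obstructions}\label{sec:obstructions}
Recovery guarantees are usually proved through a dual certificate for $\ell_1$
minimization or through the restricted isometry property (RIP). Neither route can
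lead to Theorem~\ref{thm:general}. In both examples below the coherence is bounded,
so our decoder recovers each signal of the prior from $O(\log^2n)$ blocks with
probability at least $1-1/n$. The proofs are in Appendix~\ref{app:obstructions}.

\begin{proposition}[Weighted $\ell_1$ minimization misses the oracle rate]
\label{prop:l1}
Let $d$ be a power of $4$ and $n=d^2$. There are an orthogonal matrix with $d$
blocks and a partition $S_1,\dots,S_d$ of $[n]$ such that, under uniform sampling,
$\|BP_{S_l}\|^2\le25$ always and the following holds. For every $m$ and all weights
$\omega_i>0$, there is an $l$ for which $x_0=\one_{S_l}$ solves
\[
\min_x\sum_i\omega_i|x_i|\quad\text{subject to}\quad B_sx=B_sx_0\quad(s\in[m])
\]
with probability at most $5\sqrt{m/d}$.
\end{proposition}

Thus weighted $\ell_1$ minimization needs a constant fraction of all $\sqrt n$
blocks.

\begin{proposition}[No uniform guarantee at the oracle rate]\label{prop:norip}
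Let $h\in\mathbb N$ and $n=4\cdot3^{6h}$. There are an isotropic $B$ with finitely
many values and a family $\cS$ such that $\|BP_S\|^2=2$ always for $S\in\cS$, and
the following holds. If $m\le h^3/2$, then with probability at least
$1-h^3(19/27)^{h/2}$, some nonzero vector supported on a member of $\cS$ lies in
the kernels of all of $B_1,\dots,B_m$.
\end{proposition}

Here even injectivity on the prior requires order $\log^3n$ blocks.

\section{Oracle bounds in the literature}
The closest earlier result is the following, which we restate for identically
distributed blocks. Let $\bar\Lambda(S)$ be the essential supremum of $\|BP_S\|^2$,
and let $A$ be the stack of the blocks $B_s/\sqrt m$.

\begin{proposition}[{\cite[Proposition 3.1 and Theorem 3.8]{ABB}}]
Let $x_0$ be supported on $S$, and let $b=Ax_0+\eta$ with $\|\eta\|_2\le\eta_0$. Each
of the following holds with probability at least $1-\delta$.
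\begin{enumerate}[label=(\roman*),leftmargin=.4in]
\item If $m\gtrsim\bar\Lambda(S)\log(2|S|/\delta)$, least squares on $S$ has error
$O(\eta_0)$.
\item If the signs of $x_0$ on $S$ are independent and uniform, and
$m\gtrsim\max_{i\notin S}\bar\Lambda(S\cup\{i\})\log^2(6n/\delta)$, quadratically
constrained basis pursuit has error $O(\sqrt{|S|}\,\eta_0)$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:l1} shows that the random signs cannot be removed from (ii).
For arbitrary signs, the $\ell_1$ guarantees in~\cite{BBW19,CA} involve
$\|B^*BP_S\|_{\infty\to\infty}$, which is never smaller than $\|BP_S\|^2$.

Uniform guarantees multiply a coherence by a measure of the size of the prior. This
is $\log M$ in~\cite{PSSY,PSY}, and a squared entropy integral in the main theorem
of~\cite{ACD}; see also~\cite{JL}. For the Radon transform, Alberti, Felisi,
Santacesaria and Trapasso~\cite{AFST} prove stable recovery of $s$-sparse wavelet
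expansions from $m\gtrsim s$ views, up to logarithms. The best $s$-term wavelet
approximation of a discontinuous cartoon has error of order $s^{-1/2}$. So spending
one view per coefficient leads to the rate $m^{-1/2}$, against $m^{-1}$ in
Theorem~\ref{thm:cartoon}.

Several parts of our decoder are borrowed. The median of means goes back
to~\cite{NY}, and entrywise medians are the basis of CountSketch~\cite{CCF}.
Iterating them on a residual is a technique from sparse Fourier
transforms~\cite{IK,NSW}. For single Fourier rows, our sample size has the same
order as that of Nakos, Song and Wang~\cite{NSW}, and we claim no gain in that case.
Independent batches appear in the golfing scheme of Gross~\cite{Gro}, and soft
thresholding at the noise level is due to Donoho and Johnstone~\cite{DJ}. Exact and
approximate projections onto a family of supports are used in model-based
compressed sensing~\cite{BCDH,HIS}, and relaxations of support indicators are
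studied in~\cite{EC}. To our knowledge, the new ingredients are the use of the
coherence constraint itself as a convex model, and Lemma~\ref{lem:quantile}, which
controls the error on all of its members with a union bound over only $n$
coordinates.

\section{Proofs}\label{sec:proofs}
Throughout this section the hypotheses of Theorem~\ref{thm:general} hold, and we
write $x=x_0$. Fix a set $S$ that attains the minimum in the theorem, and let
\[
\Delta:=\|x_{S^c}\|_2+\frac{\sigma_S}{\sqrt{kR}}+\sqrt\varepsilon .
\]
Since $kR\ge m/(10K)$ and $K\lesssim\log(2n/\delta)$, it suffices to show that
$\|\hat x-x\|_2\le174\Delta$ with probability at least $1-\delta$.

We use two elementary facts. First, if each of $K$ independent groups fails with
probability at most $1/4$, then by Hoeffding's inequality a majority succeeds with
probability at least $1-e^{-K/8}$. Second, let $w\in\cW$ and $\Gamma\ge\Lambda$, and
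call $B$ \emph{heavy} when $\lambda_B(w)>2\Gamma$. On this event $H$ we have
$\lambda_B(w)\le2(\lambda_B(w)-\Lambda)_+$. Hence
\begin{equation}\label{eq:heavy}
\E[\lambda_B(w)\one_H]\le2^{-13},\qquad\Prob(H)\le2^{-14}/\Gamma .
\end{equation}

\subsection{One step of the decoder}

\begin{lemma}[One error profile for all fractional supports]\label{lem:quantile}
Fix $r\in\R^n$ and an integer $q\ge2^{10}\Lambda$, and let
$\zeta=q^{-1}\sum_{s\le q}B_s^*B_sr-r$. There are deterministic numbers
$\rho_i\ge0$ such that $\Prob(|\zeta_i|>\rho_i)\le1/8$ for every $i$, and
\[
\sum_iw_i\rho_i^2\le\frac{\|r\|_2^2}{25}\qquad\text{for every }w\in\cW .
\]
\end{lemma}

\begin{proof}
Let $\rho_i$ be the least $\rho\ge0$ with $\Prob(|\zeta_i|>\rho)\le1/8$. Then also
$\Prob(|\zeta_i|\ge\rho_i)\ge1/8$. These numbers do not depend on $w$.

Now fix $w\in\cW$, and put $W=\Diag(w)$ and $\Gamma=2^{-10}q$. Let $\zeta'$ be
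defined like $\zeta$, with the heavy terms of the sum replaced by zero. By
\eqref{eq:heavy}, $\Prob(\zeta'\ne\zeta)\le2^{-14}q/\Gamma=1/16$. Hence
$\Prob(|\zeta_i'|\ge\rho_i)\ge1/16$, and so $\rho_i^2\le16\,\E(\zeta_i')^2$. Summing
gives
\[
\sum_iw_i\rho_i^2\le16\,\E\|W^{1/2}\zeta'\|_2^2 .
\]
We split the expectation into bias and variance, using
$\|W^{1/2}B^*Br\|_2^2\le\lambda_B(w)\|Br\|_2^2$ and $\E\|Br\|_2^2=\|r\|_2^2$. By
isotropy, Cauchy--Schwarz and \eqref{eq:heavy},
\[
\|\E W^{1/2}\zeta'\|_2^2=\bigl\|\E[\one_HW^{1/2}B^*Br]\bigr\|_2^2
\le\E[\one_H\lambda_B(w)]\;\E\|Br\|_2^2\le2^{-13}\|r\|_2^2 .
\]
By independence, the variance is at most
\[
q^{-1}\,\E\bigl[\one_{H^c}\lambda_B(w)\|Br\|_2^2\bigr]
\le\frac{2\Gamma}{q}\|r\|_2^2=2^{-9}\|r\|_2^2 .
\]
Finally, $16(2^{-13}+2^{-9})=17/512<1/25$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:step}
For fixed $z\in\R^n$ and $t\in[R+1]$, with probability at least $1-ne^{-K/8}$,
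\[
\|\Phi_t(z)-x\|_2\le\frac12\|z-x\|_2+3\|x_{S^c}\|_2
+\frac{6\sigma_S}{\sqrt{k_t}}+\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $r=x-z$. Each group produces the vector $x+\zeta+\nu$, where $\zeta$ is as in
Lemma~\ref{lem:quantile} with $q=k_t$, and $\nu=k_t^{-1}\sum B^*\xi$. Chebyshev's
inequality gives $\Prob(|\nu_i|>\tau_i)\le1/8$. Thus, with probability at least
$1-ne^{-K/8}$, the median satisfies $|u_i-x_i|\le\rho_i+\tau_i$ for all $i$. On this
event,
\begin{equation}\label{eq:v}
|v_i|\le|x_i|+\rho_i,\qquad|v_i-x_i|\le\rho_i+2\tau_i .
\end{equation}
Let $w$ be the point chosen in \eqref{eq:program}, and put
$E=(\sum_{i\notin S}w_iv_i^2)^{1/2}$. Although $w$ is random,
Lemma~\ref{lem:quantile} applies to it. With the first bound in \eqref{eq:v}, it
gives $E\le\|x_{S^c}\|_2+\|r\|_2/5$. Comparing $w$ with $\one_S$ in
\eqref{eq:program} gives $\sum_{i\in S}(1-w_i)v_i^2\le E^2+\varepsilon$. Since
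$0\le w_i\le1$,
\[
\|w\odot v-v_S\|_2^2=\sum_{i\in S}(1-w_i)^2v_i^2+\sum_{i\notin S}w_i^2v_i^2
\le2E^2+\varepsilon .
\]
The second bound in \eqref{eq:v} and Lemma~\ref{lem:quantile} for $\one_S$ give
$\|v_S-x\|_2\le\|r\|_2/5+2\|\tau_S\|_2+\|x_{S^c}\|_2$. Altogether,
\[
\|w\odot v-x\|_2\le(1+\sqrt2)\Bigl(\frac{\|r\|_2}{5}+\|x_{S^c}\|_2\Bigr)
+\frac{2\sqrt8\,\sigma_S}{\sqrt{k_t}}+\sqrt\varepsilon ,
\]
which implies the claim.
\end{proof}

\subsection{Refitting on part of the support}
We use the matrix Chernoff inequality~\cite[Theorem 1.1 and Remark 5.3]{Tro}. Let
$X_s$ be independent positive semidefinite $d\times d$ matrices with
$\|X_s\|\le\beta$, and let $\mu=\lambda_{\min}(\sum\E X_s)$. Then
$\Prob(\lambda_{\min}(\sum X_s)\le\mu/2)\le d\,e^{-\mu/(8\beta)}$.

\begin{lemma}[A crude estimate]\label{lem:refit}
For fixed $T\subseteq S$, with probability at least $1-e^{-K/8}$,
\[
\|L(T)-x\|_2\le15\sqrt\ell\,\bigl(\|x_{T^c}\|_2+\Delta\bigr).
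\]
\end{lemma}

\begin{proof}
We may assume that $T\ne\emptyset$. Consider one group of batch $0$. Let $A$ be the
stack of its blocks divided by $\sqrt{kR}$, let $\nu=(kR)^{-1}\sum B^*\xi$, and view
$G=P_TA^*AP_T$ as an operator on $\R^T$.

Take $w=\one_S$ and $\Gamma=2^{-10}k$ in \eqref{eq:heavy}. Replacing the heavy terms
of $G$ by zero can only decrease $G$. The resulting terms have norm at most
$2^{-9}/R$, and the smallest eigenvalue of their expected sum is at least
$1-2^{-13}\ge1/2$. Hence
$\Prob(\lambda_{\min}(G)\le1/4)\le\ell e^{-32R}\le1/12$. By Markov's inequality, each
of the bounds
\[
\|Ax_{T^c}\|_2\le\sqrt{12}\,\|x_{T^c}\|_2,\qquad\|\nu_T\|_2\le\sqrt{12}\,\Delta
\]
also fails with probability at most $1/12$. So with probability at least $3/4$, the
least-squares fit $\tilde x$ of the group satisfies
\[
\|\tilde x-x_T\|_2=\|G^{-1}P_TA^*Ax_{T^c}+G^{-1}\nu_T\|_2
\le2\|Ax_{T^c}\|_2+4\|\nu_T\|_2\le14\bigl(\|x_{T^c}\|_2+\Delta\bigr).
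\]
If this holds for a majority of the groups, every entry of $L(T)-x_T$ obeys the
same bound. At most $\ell$ of these entries are nonzero, and the claim follows.
\end{proof}

\subsection{Signal recovery with denoising}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call $T$ a \emph{head} if $T=\{i:|x_i|>\theta\}$ for some $\theta\ge\Delta$. The
entries of $x$ outside $S$ have magnitude at most $\Delta$, so heads are subsets of
$S$. They are nested and deterministic, there are at most $\ell+1$ of them, and
$\emptyset$ is one.

\emph{The good event.} For each head $T$, we require the conclusion of
Lemma~\ref{lem:refit}, and that of Lemma~\ref{lem:step} at each of the $R$ steps in
the computation of $\Psi(L(T))$. For fixed $T$, the input of $\Phi_t$ depends only
on batches $0,\dots,t-1$, so Lemma~\ref{lem:step} applies conditionally on them. We
also require the conclusion of Lemma~\ref{lem:step} for $\Phi_{R+1}$ at the
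candidates $z^{(0)},\dots,z^{(\ell)}$, which are independent of batch $R+1$. Since
$R+2\le13n$, the total failure probability is at most
\[
(\ell+1)(R+2)\,n\,e^{-K/8}\le26n^3e^{-K/8}\le\delta .
\]
From now on we work on the good event.

\emph{One pass.} Let $T$ be a head, $z=\Psi(L(T))$ and $\gamma=\|x_{T^c}\|_\infty$.
We have $k_{R+1-j}\ge kR/j^2$ for $j\in[R]$, and $\sum_{j\ge1}j2^{1-j}=4$. Iterating
Lemma~\ref{lem:step} therefore gives
\[
\|z-x\|_2\le2^{-R}\|L(T)-x\|_2+24\Delta .
\]
Now use Lemma~\ref{lem:refit}, the bound $\|x_{T^c}\|_2\le\sqrt\ell\gamma+\Delta$,
and $2^R\ge240\ell^2$. We obtain
\begin{equation}\label{eq:pass}
\|z-x\|_2\le\frac{\gamma}{16\ell}+25\Delta .
\end{equation}
If $\gamma\le400\ell\Delta$, then $\|z-x\|_2\le50\Delta$.

Suppose instead that $\gamma>400\ell\Delta$. We show that $\grow(T,z)$ is a strictly
larger head. Put $\beta=\gamma/(8\ell)$. Then $\beta\ge\Delta$, and
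$\|z-x\|_\infty\le\beta$ by \eqref{eq:pass}. In the growth operation,
$a_1\ge\gamma-\beta$. Also $a_{\ell+1}\le\Delta+\beta$, because at most $\ell$
entries of $x$ exceed $\Delta$ in magnitude. So the largest gap satisfies
\[
a_j-a_{j+1}\ge\frac{\gamma-\Delta-2\beta}{\ell}>\frac{\gamma}{2\ell}=4\beta .
\]
In particular at least one index is added. Let $\theta=a_{j+1}+\beta\ge\Delta$. Each
added index has $|x_i|\ge a_j-\beta>\theta$. The indices of $T$ have still larger
$|x_i|$, since $T$ is a head. Every other index has $|x_i|\le\theta$. Thus
$\grow(T,z)=\{i:|x_i|>\theta\}$, as claimed.

Since $T_0$ is a head and a head can grow at most $\ell$ times, some candidate
satisfies $\|z^{(s)}-x\|_2\le50\Delta$.

\emph{Selection.} Every candidate $z$ satisfies
$\|\Phi_{R+1}(z)-x\|_2\le\frac12\|z-x\|_2+6\Delta$. Hence
\[
\tfrac12\|z-x\|_2-6\Delta\le\|\Phi_{R+1}(z)-z\|_2\le\tfrac32\|z-x\|_2+6\Delta .
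\]
The middle quantity is at most $81\Delta$ for the candidate just found, and so also
for $\hat x$. The left inequality then gives $\|\hat x-x\|_2\le174\Delta$.
\end{proof}

\section{Conclusion}
For any isotropic block sampling scheme, an unknown support costs only logarithmic
factors over well-conditioned least squares, in the number of measurements and in
the noise error. A sampling distribution that suits each support separately
therefore suits the whole prior. Our benchmark is the conditioning of least
squares, and we do not claim that $\Lambda(S)$ bounds the needs of every decoder
from below on every instance.

Two questions remain. We do not know whether the factor $\log(2\ell)$ in
Theorem~\ref{thm:general} can be removed. We also do not know whether the RIP holds
for isotropic blocks with $\Lambda\log^Cn$ samples for some constant $C$.
Proposition~\ref{prop:norip} shows that $C$ would have to be at least $3$.

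\appendix

\section{Sparse-view tomography}\label{app:ct}

\begin{proof}[Proof of Corollary~\ref{cor:ct}]
Let $\mathcal F$ be the Fourier transform with kernel $e^{-2\pi is\rho}$, and define
$B_\theta g(\rho)=\sqrt{\pi|\rho|}\,\mathcal F(\cR_\theta g)(\rho)$. The Fourier slice
theorem and Plancherel's theorem in polar coordinates give
$\E\|B_\theta g\|_{L^2}^2=\|g\|_{L^2}^2$ for compactly supported $g\in L^2$. Choose a
compactly supported unit vector $\psi_*$, orthogonal to $\psi_1,\dots,\psi_n$, such
that $f$ lies in the span of these $n+1$ functions. On this span, $B_\theta$ is an
isotropic block without noise.

We use the polytope $\cW=\{w:\kappa(w)\le\kappa_*\}$, with the weight of $\psi_*$
fixed at zero, and $\ell=n$. All iterates then vanish in the last coordinate, and the
growth operation never selects it. So the decoder never uses $\psi_*$. Lines meet
the $n$ squares in only $O(n^2)$ different patterns, so \eqref{eq:program} is a
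linear program of polynomial size. By Theorem~\ref{thm:general}, it remains to show
that $\lambda_{B_\theta}(w)\lesssim\kappa(w)$ for all $\theta$.

If $\psi_i$ has level $j$, then $|\psi_i|\lesssim2^j$ and
$|\nabla\psi_i|\lesssim4^j$. Hence $\|\cR_\theta\psi_i\|_{L^2}^2\lesssim2^{-j}$ and
$\|(\cR_\theta\psi_i)'\|_{L^2}^2\lesssim2^j$. For $c\in\R^n$, let $c^{(j)}$ be its
level-$j$ part, and let $g_j=\sum_i\sqrt{w_i}\,c^{(j)}_i\psi_i$. Only the squares
that meet a line contribute to the integral over it. So by Cauchy--Schwarz,
\[
|\cR_\theta g_j(s)|^2\le\kappa_j(w)\sum_i(c^{(j)}_i)^2\,|\cR_\theta\psi_i(s)|^2,
\]
and the same holds for the derivatives in $s$. Applying Cauchy--Schwarz in $\rho$,
\[
\|B_\theta g_j\|_{L^2}^2
\le\tfrac12\|\cR_\theta g_j\|_{L^2}\|(\cR_\theta g_j)'\|_{L^2}
\lesssim\kappa_j(w)\|c^{(j)}\|_2^2 .
\]
Finally,
$\|B_\theta\sum_jg_j\|_{L^2}\lesssim\sum_j\sqrt{\kappa_j(w)}\,\|c^{(j)}\|_2
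\le\sqrt{\kappa(w)}\,\|c\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cartoon}(a)]
Take $J=2J_0$. Let $S\subseteq[n]$ consist of all indices of level at most $J_0$ and
all indices whose squares meet $\partial\Omega$. For $j\le J_0$ we have
$\kappa_j(\one_S)\lesssim2^j$.

For the higher levels, fix a line. The curve $\partial\Omega$ splits into two arcs on
which the signed distance to the line is monotone. Along each, the angle $\phi$
between the tangent and the line runs from $0$ to $\pi$ at rate at least $c_0$, and
the distance changes at rate $\sin\phi$. On the middle half of a subarc of length
$a$, we have $\sin\phi\ge c_0a/(2\pi)$. So the distance changes by at least
$c_0a^2/(4\pi)$ along the subarc. The part of $\partial\Omega$ within $O(2^{-j})$ of
the line thus consists of at most two arcs of length $O(2^{-j/2})$. These meet
$O(2^{j/2})$ squares of level $j$. Hence $\kappa_j(\one_S)\lesssim2^{j/2}$ for
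$j>J_0$, and $\kappa(\one_S)\lesssim2^{J_0}$.

Next we bound the tail. At a level $j>J_0$, the wavelets have mean zero. On the
$O(4^j)$ squares that meet $\mathbb D$ and miss $\partial\Omega$, the function $f$ is
$2$-Lipschitz, so the coefficients are $O(4^{-j})$. On the $O(2^j)$ squares that meet
$\partial\Omega$, they are $O(2^{-j})$, since $|f|\le2$. Therefore
\[
\|f-f_S\|_{L^2}^2\lesssim\sum_{j>J_0}4^{-j}+\sum_{j>2J_0}2^{-j}\lesssim4^{-J_0}.
\]
Choose $J_0$ so that $2^{J_0}$ is within a factor of two of a sufficiently small
multiple of $m/(\log m)^2$. Then $n\lesssim m^4$, and Corollary~\ref{cor:ct} applies
with $\kappa_*$ of order $2^{J_0}$ and $\delta=1/m$. For the boundedly many $m$ that
admit no such $J_0\ge0$, output $\hat f=0$.
\end{proof}

The lower bound rests on the classical fact that polynomials on the disc have
low-dimensional views; see~\cite{Nat} for this fact and for resolution limits at
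fixed angles.

\begin{proof}[Proof of Theorem~\ref{thm:cartoon}(b)]
Let $q$ be a large odd integer, and let $T_q(s)=\pm\sin(q\arcsin s)$ be the Chebyshev
polynomial. The polynomial $U(t)=(3T_q(t/3)/(qt))^4$ has degree less than $4q$, and
it satisfies
\[
U(0)=1,\qquad|U(t)|+q^{-1}|U'(t)|\lesssim(1+q|t|)^{-4}\quad(|t|\le2).
\]
For $z$ in a square grid of spacing $C_1/q$ in $[-\frac12,\frac12]^2$, put
\[
\varphi_z(x)=(1-\|x\|_2^2)_+\,U(x_1-z_1)\,U(x_2-z_2).
\]
The number $D$ of grid points is of order $q^2$, and we discard one if needed to
make it even. We have $\|\varphi_z\|_{L^2}^2\gtrsim q^{-2}$ and
$|\langle\varphi_z,\varphi_{z'}\rangle|\lesssim
q^{-2}\prod_{i=1,2}(1+q|z_i-z_i'|)^{-4}$. For a large constant $C_1$, the
off-diagonal entries in each row of the Gram matrix sum in absolute value to at
most half the diagonal entry. Let $f_a=(c_1/q)\sum_za_z\varphi_z$, where $c_1$ is a
small constant. Then $f_a$ is $1$-Lipschitz for all $a\in[-1,1]^D$, and
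\begin{equation}\label{eq:riesz}
\|f_a\|_{L^2}\gtrsim q^{-2}\|a\|_2\qquad\text{for all }a\in\R^D .
\end{equation}

On $\mathbb D$, the function $f_a$ is a polynomial of degree at most $8q+2$.
Integrating monomials along chords shows that $\cR_\theta f_a(s)$ equals
$\sqrt{1-s^2}$ times a polynomial of degree at most $8q+2$, for $|s|\le1$. One view
therefore reveals at most $8q+3$ linear functionals of $a$. Choose $q$ of order $m$
with $m(8q+3)\le D/2$.

Fix the angles and any randomness of the decoder. The data depend only on the
projection of $a$ onto some subspace of dimension $D/2$. Let $f_{\hat a}$ be the
orthogonal projection of $\hat f$ onto the span of the $\varphi_z$. By Fubini's
theorem, the set of $a\in[-1,1]^D$ with $\|\hat a-a\|_2\le\epsilon\sqrt D$ has volume
at most the product of the volumes of two $(D/2)$-dimensional balls, of radii
$\sqrt D$ and $\epsilon\sqrt D$. This product is at most $(4\pi e\epsilon)^{D/2}$,
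which equals $1$ for $\epsilon=1/(4\pi e)$. So if $a$ is uniform on the cube,
\eqref{eq:riesz} gives $\|\hat f-f_a\|_{L^2}\gtrsim q^{-2}\sqrt D\gtrsim1/m$ with
probability at least $1-2^{-D}$. Averaging over the angles and the decoder's
randomness yields a fixed $a$ with the required property.
\end{proof}

\section{Proofs of the obstructions}\label{app:obstructions}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
Identify $\R^n$ with the $d\times d$ matrices. Let $\one$ be the all-ones vector and
$\Pi=\one\one^\top/d$. Define
\[
O(X)=X-\Pi X-X\Pi+X^\top\Pi+\Pi X^\top .
\]
This map fixes the matrices with zero row and column sums. On their orthogonal
complement, which consists of the matrices $a\one^\top+\one b^\top$, it acts by
transposition. So $O$ is an orthogonal involution. Each of its five terms is a
contraction in the entrywise maximum norm. Hence every row of the $n\times n$ matrix
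of $O$ has $\ell_1$ norm at most $5$.

Let $H$ be the $d\times d$ tensor power of the $4\times4$ matrix
$\frac12\one\one^\top-I$. It is symmetric and orthogonal, its entries are
$\pm d^{-1/2}$, and $H\one=\one$. Let $F(X)=O(X)H$, and let the block $F_j$ return
column $j$ of $F(X)$. Let $S_l$ be the set of positions in column $l$. If
$X=xe_l^\top$, each of the five terms of $O(X)He_j$ has norm at most
$\|x\|_2/\sqrt d$. Since $B=\sqrt d\,F_j$, this gives $\|BP_{S_l}\|^2\le25$.

The signal $X_l=\one e_l^\top$ has $F(X_l)=e_l\one^\top$. Let $\chi\in\{0,1\}^d$
indicate the sampled blocks. The matrix $X_l'=O(e_l(H\chi)^\top)$ has
$F(X'_l)=e_l\chi^\top$, so it produces the same data as $X_l$. The entries of $\chi$
are exchangeable, and $\sum_{j\ne j'}H_{ij}H_{ij'}=1-1=0$. Hence
$\E(H\chi)_i^2=\E\chi_1\le m/d$, and so $\E|(H\chi)_i|\le\sqrt{m/d}$. By the bound on
the rows of $O$, every entry of $\sum_l\E|X'_l|$ is at most $5\sqrt{m/d}$. Writing
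$\|\cdot\|_\omega$ for the weighted $\ell_1$ norm, we get
\[
\sum_l\E\|X_l'\|_\omega\le5\sqrt{m/d}\,\sum_i\omega_i
=5\sqrt{m/d}\,\sum_l\|X_l\|_\omega .
\]
So some $l$ has $\E\|X'_l\|_\omega\le5\sqrt{m/d}\,\|X_l\|_\omega$. The signal $X_l$
can be a minimizer only if $\|X_l'\|_\omega\ge\|X_l\|_\omega$, and Markov's
inequality finishes the proof.
\end{proof}

The next construction uses the interpolation identity behind the two-server private
information retrieval scheme of Woodruff and Yekhanin~\cite{WY}. Its last step is a
simple relative of results on random evaluations of Reed--Muller codes~\cite{ASW}.

\begin{proof}[Proof of Proposition~\ref{prop:norip}]
Let $V=\F_3^{3h}$ and $\omega=e^{2\pi i/3}$. Identify $\R^n$ with the complex
functions on $\{0,1\}\times V\times V$. For uniform $(u,c)\in V\times\F_3$, define
$Bx\in\C^V$ by
\[
(Bx)(z)=\sum_{a\in V}\omega^{a\cdot u}x(0,z,a)
-\omega^c\sum_{a\in V}\omega^{-a\cdot u}x(1,z+u,a).
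\]
Averaging $\|Bx\|_2^2$ over $c$ removes the cross terms. Summing over $z$ and then
averaging over $u$ gives $\E\|Bx\|_2^2=\|x\|_2^2$. Let $\cS$ consist of the supports
that contain exactly one complex coordinate $(s,z,a)$ for each pair $(s,z)$. On such
a support, the rows of $B$ have disjoint supports, and each has two entries of
modulus one. So $\|BP_S\|^2=2$.

Let $P$ be a trilinear form on $V=\F_3^h\times\F_3^h\times\F_3^h$, viewed as a cubic
polynomial, and put
\[
x_P(s,z,a)=\omega^{2P(z)}\,\one\{a=\nabla P(z)\}.
\]
This vector is nonzero and supported on a member of $\cS$. The polynomial
$g(t)=P(z+tu)$ has degree at most three, and its coefficient of $t^3$ is $P(u)$.
Checking the monomials $1,t,t^2,t^3$ shows that $2g(1)-g'(1)=2g(0)+g'(0)-P(u)$.
Therefore
\[
(Bx_P)(z)=\omega^{2g(0)+g'(0)}-\omega^{c+2g(1)-g'(1)}
=\omega^{2g(0)+g'(0)}\bigl(1-\omega^{c-P(u)}\bigr),
\]
and $Bx_P=0$ whenever $P(u)=c$. It thus suffices to show that the evaluations at the
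sampled points $u_1,\dots,u_m$ are linearly independent on the $h^3$-dimensional
space of trilinear forms.

Fix $u_1,\dots,u_{s-1}$. The forms that vanish at these points make up a space of
dimension at least $h^3/2$. Evaluation at $u_s$ depends on the earlier evaluations
only if $u_s$ lies in the common zero set $Z$ of this space. In any monomial order,
the space has at least $h^3/2$ distinct leading monomials. Index the trilinear
monomials by $\mathbb Z_h^3$. They split into the $h^2$ classes
$\{(i,i+a,i+b):i\in\mathbb Z_h\}$, and the monomials in a class use disjoint
variables. So at least $h/2$ of the leading monomials use disjoint variables.

On $Z$, a monomial that has an exponent above $2$, or is divisible by one of these
leading monomials, equals a combination of smaller monomials. The remaining
monomials therefore span the functions on $Z$. Counting them gives
$|Z|/|V|\le(1-(2/3)^3)^{h/2}=(19/27)^{h/2}$. A union bound over $s\le m$ completes
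the proof.
\end{proof}

\end{document}
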